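# ANCHOR: Dendrogram Construction for Single Linkage Clustering with a Constant Number of Sorts and Scans

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PANDORA algorithm of Sao, Prokopenko and Lebrun-Grandié builds the single-linkage dendrogram of an $n$-edge tree in parallel with $O(n\log n)$ work. Dhulipala, Dong, Gowda and Gu lowered the work to $O(n\log h)$, where $h$ is the height of the dendrogram. Both bounds are optimal only among algorithms that compare weights.

We present ANCHOR, which shows that the problem is no harder than sorting. Given an Euler tour of the tree, it computes the dendrogram, its leaf order and all cluster sizes with a constant number of sorts, scans and elementwise operations on arrays of length $O(n)$.

For integer or floating-point weights, we obtain $O(\log n)$ depth with $O(n\log\log n)$ deterministic work or $O(n\log\log h)$ expected work. The expected work is linear when $h\le 2^{(\log n)^{1/2-\varepsilon}}$. When the tour is given, we obtain $O(1)$ massively parallel rounds and, for $O(\log n)$-bit weights, all parent pointers in $O(\log\log n)$ depth. Conversely, the problem is as hard as parallel integer sorting even when the edges are already sorted.

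## 1 Introduction

A dendrogram records how clusters merge as a distance threshold grows. For single linkage, and hence for HDBSCAN*, it is determined by a minimum spanning tree. Turning that tree into the dendrogram is easy sequentially, but can dominate the running time of a parallel clustering code [1].

Sao, Prokopenko and Lebrun-Grandié [1] solve this problem with $O(\log n)$ levels of tree contraction and $O(n\log n)$ work. They deduce optimality from the fact that the dendrogram of a star sorts its weights. That argument gives $\Omega(n\log n)$ only in the comparison model. Floating-point numbers can be sorted faster, and a massively parallel machine sorts in constantly many rounds. Faster sorting alone does not improve their bound, because each edge may still be tested against $\log n$ levels.

We remove the levels. The dendrogram is determined by the nearest heavier edge above each edge of the rooted tree. We find these edges by cutting the Euler tour into tiles of logarithmic length. All interactions between tiles fit in a table of linear size, whose rows are processed simultaneously. Two rounds of tiling leave trees small enough to tabulate.

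Our contributions are the following.

- We reduce dendrogram construction from an Euler tour to $O(1)$ sorts and scans of linear size. This is our main result (Theorem 7).
- We strengthen the lower bound of [1]. Even for degree-three trees with sorted edges, the problem is as hard as sorting polynomially bounded integers in parallel (Theorem 5).
- For weights that fit in a word, we obtain $o(n\log h)$ expected work for every height $h$, in logarithmic depth (Theorem 9).
- For trees given by their tour, we obtain sublogarithmic depth and constantly many massively parallel rounds (Corollary 8, Theorem 11).

| Result | Weights | Input | Work | Depth |
|---|---|---|---|---|
| PANDORA [1] | comparable | tree | $O(n\log n)$ | $O(\log n)$ levels |
| Dhulipala et al. [2] | comparable | tree | $O(n\log h)$ | $O(\log^2 n\log^2 h)$ |
| Corollary 8(a) | one word | edge list | $O(n\log\log n)$ | $O(\log n)$ |
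| Theorem 9 | one word | edge list | $O(n\log\log h)$ expected | $O(\log n)$ |
| Theorem 9, $h\le 2^{(\log n)^{1/2-\varepsilon}}$ | one word | edge list | $O(n)$ expected | $O(\log n)$ |
| Corollary 8(c) | $O(\log n)$ bits | tour | $O(n\log\log n)$ | $\Theta(\log n/\log\log n)$ |
| Theorem 11, parents only | $O(\log n)$ bits | tour | $O(n\log\log n)$ | $O(\log\log n)$ |
| Corollary 8(d) | one word | tour | $O(n)$ total memory | $O(1)$ rounds |

We know of no earlier algorithm for general trees with polylogarithmic depth and $o(n\log n)$ worst-case work.

## 2 Background

### 2.1 Single linkage clustering and its dendrogram

Let $T$ be a tree with $n$ edges, a root $\rho$, and edge weights $w$. Ties are broken by edge index. The *cluster* $K(e)$ of an edge $e$ is the vertex set of the component containing $e$ in the subgraph of edges of weight at most $w(e)$.

Deleting $e$ splits $K(e)$ into an *upper part*, on the side of the root, and a *lower part*. Each part is a single vertex or the cluster of its heaviest edge. These vertices or edges are the two children of $e$ in the *dendrogram*. Its height $h$ is the largest number of edge nodes on a root-to-leaf path, so $h\ge\log_2(n+1)$.

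The *ordered dendrogram* puts the upper child first at every node. To compute it means to output every parent pointer, the position of every leaf, and the interval of positions occupied by every cluster.

### 2.2 Dendrogram construction algorithms

**Sequential construction.** Once the edges are sorted, linear time suffices [4]. Berendsohn [3] gives a sequential comparison algorithm that is optimal for every fixed tree. Its cost is $\Theta(n\log n)$ on a star.

**Splitting by weight.** Wang, Yu, Gu and Shun [5] compute ordered dendrograms with $O(n\log n)$ expected work and polylogarithmic depth.

**Tree contraction.** PANDORA [1] contracts the tree recursively, assigns each edge to a chain of the dendrogram, and sorts the chains. Dhulipala et al. [2] combine contraction with meldable heaps, and prove that their $O(n\log h)$ work bound is optimal for comparison algorithms.

**Closest larger ancestors.** On a path, the problem reduces to finding nearest larger values, which takes linear work and $O(\log\log n)$ depth [8]. Chan, Gao and Rau-Chaplin [7] compute single linkage from closest larger ancestors in a tree, an approach that to our knowledge goes back to Dahlhaus [6]. We use this approach and do not claim it as new. Our contribution is to find these ancestors, and to sum over the tree they form, in constantly many linear-size steps.

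We also borrow the dyadic decomposition of segment trees, the tabulation of very small trees (see [9]), the scan model [10], and the transposition principle (see [11]).

### 2.3 Parallel building blocks

Words have $W\ge\log_2 n$ bits and support the usual arithmetic. Floating-point weights are treated as integers through their order-preserving encoding. CRCW means a PRAM on which an arbitrary concurrent write succeeds, and EREW means a PRAM with exclusive access. We use the following results, which are deterministic unless stated otherwise.

- **(F1)** A CRCW PRAM sorts $n$ words in $O(\log n)$ depth and $O(n\log\log n)$ work. If $W\ge(\log n)^{2+\varepsilon}$ for a fixed $\varepsilon>0$, randomized *signature sort* takes $O(\log n)$ expected depth and $O(n)$ expected work [12].
- **(F2)** Sorting $n$ integers of $O(\log n)$ bits takes $O(\log n/\log\log n)$ depth and $O(n\log\log n)$ work on a CRCW PRAM [13]. On an EREW PRAM it takes $O(\log n)$ depth and $O(n\sqrt{\log n})$ work [14], or $O(n^\varepsilon)$ depth and $O(n)$ work [15].
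- **(F3)** A randomized CRCW PRAM sorts $n$ integers from a range of size $O(n)$ in $O(\log n)$ depth and $O(n)$ work with high probability. This sort is not stable [16].
- **(F4)** Comparison sorting takes $O(\log n)$ depth and $O(n\log n)$ work [17].
- **(F5)** Scans and list ranking take $O(\log n)$ depth and $O(n)$ work on an EREW PRAM [19], as does building an Euler tour from adjacency lists [20]. With linear work on a CRCW PRAM, prefix sums of $O(\log n)$-bit integers take $O(\log n/\log\log n)$ depth [18], and prefix maxima take $O(\log\log n)$ depth [8].
- **(F6)** In the massively parallel (MPC) model, machines hold $O(n^\delta)$ words each and $O(n)$ words in total, for a fixed $\delta\in(0,1)$. Sorts and scans take $O(1)$ rounds [21, 22]. A tree of diameter $D$ can be rooted [23], and its edge list converted to an Euler tour in parenthesis form [24], in $O(\log D)$ rounds.

If (F3) exceeds its bounds, we stop it and use (F4). It then has $O(\log n)$ depth always and $O(n)$ expected work. The deterministic CRCW integer sorts use large, sparsely occupied tables, and our bounds that use them inherit this.

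## 3 ANCHOR: parallel dendrogram computation using sorts and scans

The *anchor* of an edge is the nearest heavier edge above it. ANCHOR has two stages. Recursive tiling (Section 3.2) answers batches of queries about paths to the root. Assembly (Section 3.3) turns the answers into the dendrogram. Correctness is proved in Section 3.4, and the cost is bounded in Section 4.

> **Algorithm 1: ANCHOR**
>
> 1. Replace the weights by their ranks and add a sentinel edge above the root.
> 2. Find all anchors with one batch of queries.
> 3. Sort the edges by (anchor, weight) and read off the parent pointers.
> 4. Compute the subtree sizes of the anchor tree with one transposed batch.
> 5. Compute the leaf positions with one more batch.

### 3.1 Terminology and notation

**Tour form.** A depth-first traversal crosses each edge $e$ at two positions $o(e)<c(e)$, numbered from $0$. A tree is in *tour form* if these positions are given. The intervals $[o(e),c(e)]$ are nested or disjoint. An edge $f$ is *above* $e$ if its interval strictly contains that of $e$.

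Any subset of the edges, with its positions renumbered in order, is again a tree in tour form. It is obtained by contracting the other edges, and the relation "above" is unchanged.

Let $v_e$ be the lower endpoint of $e$. We attach a *sentinel* edge, heavier than all others, above $\rho$ and call the result $T^+$. Every vertex of $T$ is $v_e$ for exactly one edge $e$ of $T^+$.

**Anchors.** Let $\operatorname{up}(e)$ be the sequence consisting of $e$ and the edges above it, from bottom to top. The anchor $a(e)$ is the first edge of $\operatorname{up}(e)$ heavier than $e$, if there is one. The pointers $e\mapsto a(e)$ form the *anchor forest*. In $T^+$ this is a single tree rooted at the sentinel. We write $f\succeq e$ if $f$ is one of $e,a(e),a^2(e),\dots$

**Records.** Let $P$ be a sequence of edges and $x$ a threshold. The *records* $R(P,x)$ are the edges of $P$, in order, that are heavier than $x$ and than all earlier edges of $P$. Write $\max P$ for the largest weight in $P$, with $\max\emptyset=-\infty$. By definition,

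$$R(PQ,x)=R(P,x)\;R\bigl(Q,\max(x,\max P)\bigr).\tag{1}$$

The record following a record $f$ is the first later edge heavier than $f$. So if $R(\operatorname{up}(e),x)$ is nonempty and begins with $f$, then

$$R(\operatorname{up}(e),x)=f,\ a(f),\ a^2(f),\ \dots\tag{2}$$

**Queries.** Let each edge carry an integer *label* $y(e)$. The *summary* of a sequence consists of its first edge, its last edge and the sum of its labels. The summary of a concatenation is determined by the summaries of its parts. A *query* $(P,x)$ asks for the summary of $R(P,x)$. A query *on a tree* has the form $(\operatorname{up}(e),x)$.

### 3.2 Recursive tiling

We answer a batch of queries on a family of trees with $s$ edges each, where $s$ is a power of two. Smaller trees are padded with dummy leaf edges at the root, placed at the end of the tour and given fresh weights. A dummy edge is above no other edge, so it changes no answer.

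#### 3.2.1 Tiles, pieces and fragments

Let $b=\lambda(s)$ be the least power of two that is at least $\log_2(2s)$. Cut each tour into $t=2s/b$ *tiles* of $b$ positions, and put $k=\log_2 t$. Since $k\le b$,

$$tk\le 2s.\tag{3}$$

For a tile $B$, let $T_B$ be the tree on the edges with a position in $B$. It has at most $b$ edges. We write $\operatorname{up}_B$ for $\operatorname{up}$ in $T_B$.

An edge $f$ *covers* an interval $J$ of positions if $o(f)<\min J$ and $\max J<c(f)$. The edges covering $J$ are pairwise nested. Let $C(J)$ list them from bottom to top.

Arrange the tiles as the leaves of a complete binary tree. Its nodes are *dyadic intervals* of positions. Let $J$ be a dyadic interval with sibling $J'$.

- The *piece* $P(J)$ consists of the edges of $C(J)$ with a position in $J'$.
- For a tile $B'\subseteq J'$, the *fragment* $Q(B',J)$ consists of the edges of $C(J)$ with a position in $B'$.

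Lemma 1 proves the following identities:

$$\operatorname{up}(e)=\operatorname{up}_B(e)\,C(B)\qquad\text{for } e\in T_B,\tag{4}$$

$$C(B)=P(J_0)\,P(J_1)\cdots P(J_{k-1}),\tag{5}$$

$$P(J)=Q(B_1,J)\,Q(B_2,J)\cdots Q(B_r,J),\tag{6}$$

$$Q(B',J)=\operatorname{up}_{B'}(g)\qquad\text{if the fragment is nonempty.}\tag{7}$$

In (5), $B=J_0\subset J_1\subset\dots\subset J_k$ are the dyadic intervals containing $B$. In (6), $B_1,\dots,B_r$ are the tiles of $J'$ by increasing distance from $J$. In (7), $g$ is the lowest edge of the fragment, found as follows using positions in the uncut tour.

- If $B'$ is left of $J$, then $g$ is the edge of $T_{B'}$ with the least $c(g)>\max J$.
- If $B'$ is right of $J$, then $g$ is the edge of $T_{B'}$ with the greatest $o(g)<\min J$.

The fragment is empty if no such edge exists. We never list the edges of these sequences. We store only one edge $g$ per fragment.

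#### 3.2.2 Queries on concatenations

Suppose we have sequences of the form $P=P_1\cdots P_r$, with $L$ factors in total, and $q$ queries on them. The following procedure reduces these to $O(1)$ batches of $O(L+q)$ queries on the factors.

> **Algorithm 2: Concatenate**
>
> 1. Query $(P_i,-\infty)$ for every factor. The last record gives $\max P_i$. Compute the prefix maxima $\mu_i=\max(P_1\cdots P_i)$, with $\mu_0=-\infty$.
> 2. Query $(P_i,\mu_{i-1})$ for every factor. By suffix scans, compute the summary of $Z_i=R(P_i,\mu_{i-1})\cdots R(P_r,\mu_{r-1})$ for every $i$. Let $Z_{r+1}$ be empty.
> 3. For each query $(P,x)$, find the least $i$ with $\mu_i>x$, searching only among indices with $\mu_i>\mu_{i-1}$. If there is none, return the empty summary. Otherwise query $(P_i,x)$ and return the summary of $R(P_i,x)\,Z_{i+1}$.

Now consider a query $(\operatorname{up}(e),x)$, and let $B$ be the tile containing $o(e)$. We first query $(\operatorname{up}_B(e),x)$. Let $x'$ be the weight of its last record, or $x$ if there is none. We then query $(C(B),x')$ and combine the two summaries.

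Algorithm 2 with (5) reduces the queries on the sequences $C(B)$ to queries on pieces. With (6), it reduces those to queries on fragments. By (7), these are queries on the trees $T_{B'}$. All remaining queries are therefore on trees with $\lambda(s)$ edges, after padding.

We pad $T^+$ to $s_0\le 2(n+1)$ edges and apply this reduction twice. The resulting trees have $\lambda(\lambda(s_0))=O(\log\log n)$ edges.

#### 3.2.3 Small trees

Let $s=O(\log\log n)$. Name the edges of each small tree by their weight ranks $1,\dots,s$ within that tree. Its *code* is its tour, written as $2s$ names and packed into $O(s\log s)=o(\log n)$ bits. For each of the $n^{o(1)}$ possible codes we tabulate:

- the first and last edge of $R(\operatorname{up}(e),r)$, for every edge $e$ and every $r\in\{0,\dots,s\}$;
- the entry and exit times of each edge in a depth-first traversal of the anchor forest, with roots and siblings visited by increasing weight.

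To answer a query, we replace $x$ by the number $r$ of edges of its tree that have weight at most $x$, and look up the first and last record.

For the sums, we write $y(e)$ at the entry time of each edge $e$, write $-y(e)$ at its exit time, and take prefix sums. The value at the entry time of $f$ is $\sum_{f'\succeq f}y(f')$. By (2), this is the required sum when $f$ is the first record.

### 3.3 Dendrogram assembly

**Parent pointers.** The first record of the query $(\operatorname{up}(e),w(e))$ on $T^+$ is $a(e)$. Sort the edges by $(a(e),w(e))$. For each edge $f$ of $T^+$, let $e_1,\dots,e_d$ be the edges with anchor $f$, by increasing weight. We output the parent pointers

$$v_f\to e_1\to e_2\to\dots\to e_d\to f.\tag{8}$$

A pointer to the sentinel marks the root of the dendrogram.

**Subtree sizes.** Let $A$ be the matrix with $A_{ef}=1$ if $f\succeq e$ and $A_{ef}=0$ otherwise. By (2), the sums returned by the queries $(\operatorname{up}(e),-\infty)$ form the vector $Ay$. The subtree sizes $\operatorname{size}(f)=\#\{e: f\succeq e\}$ form the vector $A^{\mathsf T}\mathbf 1$. We compute it by transposing the steps that compute $Ay$, as detailed in Section 4.2.

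**Leaf positions.** Give the sentinel the label $0$, set $y(e_i)=1+\sum_{j<i}\operatorname{size}(e_j)$, and compute $\pi=Ay$. We output the position $\pi(e)$ for the leaf $v_e$. For the cluster $K(e)$ we output the interval

$$\bigl[\pi(a(e)),\ \pi(e)+\operatorname{size}(e)-1\bigr].\tag{9}$$

**Example.** Name edges by their weights and take the tour $4\,2\,3\,3\,2\,5\,5\,4\,1\,1$. Edges $2$ and $3$ have anchor $4$, and edges $1,4,5$ are anchored at the sentinel. Rule (8) gives $2\to3\to4$ and $1\to4\to5$. The leaf order is $\rho,v_1,v_4,v_2,v_3,v_5$.

### 3.4 Correctness of the ANCHOR algorithm

We first justify the query procedure and then the assembly.

**Lemma 1.** *Identities (4)–(7) and the rule for finding $g$ are correct.*

*Proof.* We use one observation throughout. If $f$ covers $J$ and $e$ has a position in $J$, then $f$ is above $e$. Indeed, an endpoint of the interval of $e$ lies strictly inside that of $f$, and the two intervals are nested or disjoint.

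For (4), an edge above $e$ has a position of $B$ strictly inside its interval. It therefore either has a position in $B$ or covers $B$. By the observation, every edge covering $B$ is above every edge of $T_B$.

For (5), an edge covering $J$ either has a position in $J'$ or covers $J\cup J'$. Edges of the second kind are above those of the first, so $C(J)=P(J)\,C(J\cup J')$. Iterate this identity, noting that no edge covers the whole tour.

For (6), the two positions of an edge of $P(J)$ lie on opposite sides of $J$, so exactly one is in $J'$. Since these edges are nested, that position is farther from $J$ for a higher edge.

For (7), every edge of the fragment is $g$ or is above $g$. Conversely, an edge of $T_{B'}$ above $g$ covers $J$ because $g$ does.

Finally, if $B'$ is left of $J$, every edge $f$ of $T_{B'}$ has $o(f)<\min J$. It thus covers $J$ exactly when $c(f)>\max J$, and the lowest such edge has the least $c(f)$. The other case is symmetric. ∎

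**Lemma 2.** *The procedure of Section 3.2 answers every query correctly.*

*Proof.* In Algorithm 2, equation (1) shows that $R(P,x)$ is the concatenation of the sequences $R(P_j,\max(x,\mu_{j-1}))$. Let $i$ be least with $\mu_i>x$. The terms with $j<i$ are empty, the term $j=i$ has threshold $x$, and the terms with $j>i$ have threshold $\mu_{j-1}$. Hence $R(P,x)=R(P_i,x)Z_{i+1}$. If there is no such $i$, all terms are empty.

The threshold $x'$ of Section 3.2.2 equals $\max(x,\max\operatorname{up}_B(e))$. The reduction to smaller trees is therefore correct by (1) and Lemma 1. The base case was verified in Section 3.2.3. ∎

**Theorem 3.** *Algorithm 1 outputs the ordered dendrogram.*

*Proof.* Let $U(e)=\{v_g: e\succeq g\}$. By (2), $e\succeq g$ holds exactly when $e\in R(\operatorname{up}(g),-\infty)$. So $U(e)$ consists of the vertices reachable downward from $v_e$ along edges lighter than $e$. For an edge $e$ of $T$, this is the lower part of $K(e)$.

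Fix $f$ and $e_1,\dots,e_d$ as in (8), and put

$$K_i=\{v_f\}\cup U(e_1)\cup\dots\cup U(e_i).$$

We claim that the upper part of $K(e_i)$ is $K_{i-1}$. All edges strictly between $e_i$ and $f$ are lighter than $e_i$, while $f$ is heavier. The upper part therefore consists of the vertices reachable downward from $v_f$ along edges lighter than $e_i$.

Let $v_g\ne v_f$ be such a vertex, and let $m$ be the heaviest edge on its path to $v_f$. Then $m\succeq g$ and $w(m)<w(e_i)<w(f)$, so $a(m)=f$. Thus $m=e_j$ for some $j<i$, and $v_g\in K_{i-1}$. Conversely, if $e_j\succeq g$ with $j<i$, then $e_j$ is the heaviest edge on the path from $v_g$ to $v_f$. Hence $v_g$ is in the upper part, which proves the claim.

It follows that $K(e_i)=K_i$. The upper child of $e_i$ is therefore $e_{i-1}$, or $v_f$ when $i=1$. Also $K_d=U(f)$, which is the lower part of $K(f)$, or all of $T$ when $f$ is the sentinel. This proves (8), and every node receives its parent from exactly one such chain.

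By construction, $\pi(e_i)=\pi(f)+1+\sum_{j<i}\operatorname{size}(e_j)$. So $\pi$ is the preorder numbering of the anchor tree with children ordered by weight. In this numbering $K_{i-1}$ occupies $[\pi(f),\pi(e_i)-1]$, and $U(e_i)$ occupies the next $\operatorname{size}(e_i)$ positions. Every upper part thus immediately precedes its lower part. Hence $\pi$ is the leaf order and (9) holds. ∎

## 4 Asymptotic work analysis

We first show that dendrogram construction is at least as hard as sorting, and then that ANCHOR costs no more than a constant number of sorts and scans.

### 4.1 Lower bounds

The first bound uses the star construction of [1].

**Proposition 4.** *Sorting $n$ weights reduces to computing one ordered dendrogram of an $n$-edge tree in tour form. With polynomially many CRCW processors, computing the ordered dendrogram deterministically requires $\Omega(\log n/\log\log n)$ depth, even for weights in $\{0,1,2\}$.*

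*Proof.* In a star rooted at its center, the position of a leaf is the rank of its edge. Given $n-1$ bits, give their edges the weights $0$ or $2$, and add one edge of weight $1$. The position of that edge's leaf reveals the parity of the bits. Parity requires the stated depth with polynomially many processors [25]. ∎

This says nothing about inputs whose edges are already sorted. Call an instance *ranked* if the tree is in tour form, has maximum degree at most three, and has weights that form a permutation of $1,\dots,n$.

**Theorem 5.** *Fix an integer $c\ge1$. A randomized CRCW PRAM can stably sort $m$ integers in $[0,m^c)$ by computing the parent pointers of $c$ ranked instances with $2m-1$ edges each. It uses $O(m)$ additional expected work and $O(\log m)$ additional depth.*

*Proof.* By radix sorting, it suffices to sort keys $k_1,\dots,k_m\in[0,m)$ stably with one instance. Use (F3) to find an order $i_1,\dots,i_m$ in which the keys are nondecreasing.

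Build a path $u_1,\dots,u_m$ with a pendant edge $p_j$ at each $u_j$. Its tour depends only on $m$. Call $u_ju_{j+1}$ *light* if $k_{i_j}=k_{i_{j+1}}$ and *heavy* otherwise. If there are $L$ light edges, give them the weights $1,\dots,L$. Give $p_j$ the weight $L+i_j$, and give the heavy edges the remaining weights up to $2m-1$. Prefix sums compute these weights, and the instance is ranked.

The light edges merge each run of equal keys into one cluster. The pendant edges of the run then join that cluster by increasing original index, before any heavy edge is used. Their parent pointers therefore list the run in stable order. Linking consecutive runs and ranking the resulting list by (F5) completes the sort. ∎

### 4.2 Complexity of ANCHOR

We count three *primitives* on arrays of constant-size records.

- A *map* applies a fixed constant-time routine to each index $i$ and the $i$-th entries of $O(1)$ arrays.
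- A *scan* computes prefix sums or prefix maxima of $O(\log n)$-bit integers.
- A *sort* orders records by a key.

Arrays may be created, concatenated and truncated. Their lengths depend only on $n$, with idle entries as padding.

Four further operations are convenient. A *gather* reads $X[I[i]]$ for all $i$. A *scatter-add* adds up the values sent to each address. A *segmented scan* scans each segment of an array separately, in either direction. A *search* takes keys and requests, each with a list name and a value, and finds for each request the least larger key in its list.

**Lemma 6.** *On $O(n)$ integers of $O(\log n)$ bits, each of these operations takes $O(1)$ primitives of length $O(n)$.*

*Proof.* These simulations are standard. For a gather, shift the values to be nonnegative and sort entries and requests together by address, entries first. Take prefix maxima of numbers whose high part is the address and whose low part is the value, or zero for a request. This delivers the values, and a second sort returns them.

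Segmented maxima put the segment number in the high part in the same way. Segmented sums subtract a gathered prefix sum. A gather reverses an array.

For a scatter-add, include a zero for each address, sort by address, sum each segment, and sort the totals to the front.

For a search, sort by (list, value), with keys before requests on ties. Find the next key after each request by a backward scan of key indices, and check that it belongs to the same list. ∎

**Theorem 7 (main theorem).** *There is a fixed deterministic sequence of $O(1)$ maps, scans and sorts, on arrays of length $O(n)$, that computes the ordered dendrogram of any $n$-edge tree in tour form. Only the first sort reads the weights. All other sorts have $O(\log n)$-bit integer keys.*

*Proof.* Correctness is Theorem 3. After Step 1 of Algorithm 1, all weights are $O(\log n)$-bit integers. We bound the remaining costs in turn, for labels of $O(\log n)$ bits.

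*Cost of tiling.* Consider $q$ queries on trees with $m$ edges in total. Each edge is copied to at most two tiles, and a sort with segmented sums renumbers the positions. The padded trees $T_B$ have $2m$ edges in total.

In each tree, identity (5) has one factor per pair (tile, level), and so does identity (6). By (3), each has at most $2m$ factors over all trees. They are stored at addresses computed from (tree, tile, level). One search, with two lists per tile, finds the lowest edge of every fragment.

Apart from its queries on factors, Algorithm 2 uses one search and $O(1)$ gathers and segmented scans. In particular, a suffix scan of summaries consists of a suffix sum and two scans that locate the first and last nonempty term.

One round of tiling therefore uses $O(1)$ primitives of length $O(m+q)$, and issues $O(1)$ batches of $O(m+q)$ queries on the smaller trees. There are only two rounds. All lengths are thus $O(n)$, and the number of primitives is constant.

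*Cost of small trees.* Sorts and segmented sums give the local ranks and the codes. A search converts the thresholds, gathers read the table, and a segmented sum handles the labels.

It remains to build the table. The relations "$f$ is above $e$", "$f\in R(\operatorname{up}(e),r)$", "$f$ is its first (or last) member", "$f=a(e)$" and "$f\succeq e$" are defined from the code by fixed formulas. Their quantifiers range over the $O(s)$ edges and positions.

Say that $g$ is *left of* $e$ if there are $g'\succeq g$ and $e'\succeq e$ such that $g'$ is lighter than $e'$ and the two have the same anchor or both have none. The entry time of $e$ is

$$2\,\#\{g\text{ left of }e\}+\#\{f\ne e: f\succeq e\}.$$

Its exit time is larger by $2\,\#\{g:e\succeq g\}-1$.

Each quantifier or count is evaluated by one segmented sum over an array indexed by a code and $O(1)$ edges or positions. Such an array has length $n^{o(1)}s^{O(1)}=O(n)$. Entries for bit strings that encode no tree are never read.

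*Cost of transposition.* Every address, key and branch in the query procedure depends only on the trees, the weights and the thresholds. None depends on the labels. We run the procedure once and store these data.

With them fixed, the labels pass only through gathers, elementwise additions, multiplications by $0$ or $\pm1$, and segmented sums. Thus $A=M_p\cdots M_1$ with $p=O(1)$, where each $M_i$ performs one such step on a vector of length $O(n)$ that holds all live arrays.

The transpose of a gather is a scatter-add, and that of an addition is a copy. An elementwise multiplication is its own transpose. The transpose of a segmented sum is the segmented sum in the opposite direction. By Lemma 6, computing $A^{\mathsf T}\mathbf 1=M_1^{\mathsf T}\cdots M_p^{\mathsf T}\mathbf 1$ takes $O(1)$ primitives.

Each factor or transposed factor increases the largest absolute value by a factor $O(n)$. All numbers therefore have $O(\log n)$ bits.

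*Total cost.* Assembly uses the batches just described, one sort by (anchor, weight), and $O(1)$ operations from Lemma 6. ∎

Theorems 5 and 7 give an equivalence. Ranked instances can be solved in linear expected work and polylogarithmic depth on a CRCW PRAM **if and only if** polynomially bounded integers can be sorted within those bounds. To our knowledge, the existence of such a sorting algorithm is open.

## 5 Implementation on parallel machines

### 5.1 Direct simulations

**Corollary 8.** *The ordered dendrogram can be computed deterministically within each of the following bounds.*

- **(a)** *From an edge list with one-word weights: $O(\log n)$ depth and $O(n\log\log n)$ work on a CRCW PRAM.*
- **(b)** *From an edge list with $O(\log n)$-bit weights, on an EREW PRAM: $O(\log n)$ depth and $O(n\sqrt{\log n})$ work, or $O(n^\varepsilon)$ depth and $O(n)$ work for any fixed $\varepsilon>0$.*
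- **(c)** *From tour form with $O(\log n)$-bit weights: $O(\log n/\log\log n)$ depth and $O(n\log\log n)$ work on a CRCW PRAM. This depth is optimal for polynomially many processors.*
- **(d)** *In the MPC model of (F6): $O(1)$ rounds from tour form, and $O(1+\log D)$ rounds from the edge list of a tree of diameter $D$.*

*Proof.* On a PRAM, an edge list on the vertices $0,\dots,n$ becomes adjacency lists by one sort, and then a tour by (F5). In the MPC model, use (F6) instead. Now run Theorem 7 with the sorts of (F1), (F2) or (F6) and the scans of (F5) or (F6). Optimality in (c) is Proposition 4. ∎

### 5.2 Dendrograms of moderate height

**Theorem 9.** *Fix $0<\varepsilon<1/2$. Given an edge list with one-word weights, a randomized CRCW PRAM computes the ordered dendrogram in $O(\log n)$ depth and $O(n\log\log h)$ expected work. If $h\le 2^{(\log n)^{1/2-\varepsilon}}$, the expected work is $O(n)$. The output is always correct, and $h$ need not be known.*

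*Proof.* Let $H=\lceil 2^{(\log n)^{1/2-\varepsilon}}\rceil$. Assume that $n$ is large, and suppose first that $h\le H$.

We omit the initial sort and compare pairs (weight, index) directly. Maps, gathers and segmented scans take $O(n)$ work and $O(\log n)$ depth on a PRAM without any sorting. By (F3), so does grouping records by an address in a range of size $O(n)$, in expectation. Grouping provides adjacency lists, scatter-adds, the requests of each search list, and the edges with each anchor.

*Reduction to short sorts.* Three uses of sorting remain.

1. Sorting within a tile tree involves $O(\log n)\le H$ items.
2. The edges with a common anchor lie on one dendrogram path by (8), so there are at most $h$ of them.
3. The remaining sorts implement searches.

A search list belonging to a tile tree has $O(\log n)$ keys. Every other search list comes from Algorithm 2 applied to a sequence $C(B)$ or $P(J)$ of the full tree. Such a sequence is an initial segment of some $\operatorname{up}(g)$, and the keys are weights of its records $g,a(g),a^2(g),\dots$ By (8), each anchor is a proper dendrogram ancestor or the sentinel. So the list has at most $h+1$ keys.

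For a list with $d\ge1$ keys, split its requests into groups of $d$, the last possibly smaller, and give each group a copy of the list. This at most doubles the total size. Sorting each group together with its copy answers the requests.

All remaining sorts now act on segments of length at most $4H$, with total length $O(n)$.

*Sorting the segments.* Cut the array into windows of length $H$. Collect the segments that start in one window into a bundle, padded to $5H$ items. We sort each of the $O(n/H)$ bundles by (segment, key). These keys occupy $O(1)$ words, and the longer words can be simulated at constant cost.

Since $(2+\varepsilon)(1/2-\varepsilon)<1$, we have $W\ge\log n\ge(\log 5H)^{2+\varepsilon}$. Signature sort (F1) therefore applies. Stop it when its depth or work exceeds four times its expected bound. By Markov's inequality, it finishes with probability at least $1/2$.

Compact the unfinished bundles with a prefix sum and retry them, for $\lceil\log_2\log_2 n\rceil$ rounds in all. Sort any survivors by (F4). Each bundle survives with probability at most $1/\log_2 n$, so the expected work is

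$$O\Bigl(\sum_{i\ge0}\frac n{2^i}+\frac nH\log\log n+\frac{n\log H}{\log n}\Bigr)=O(n).$$

Each round has depth $O(\log H+\log n/\log\log n)$, so the total depth is $O(\log n)$.

*Unknown height.* If a segment ever has more than $4H$ items, then $h>H$, and we restart with Corollary 8(a). In that case $\log\log n=O(\log\log h)$. If no segment is that long, the analysis above applies whatever $h$ is. ∎

Since $h\ge\log_2(n+1)$, this work bound is $o(n\log h)$ for every possible height.

### 5.3 Parent pointers in doubly logarithmic depth

Parent pointers, which are the output of [1] and [2], need no global counting. The depth bound of Proposition 4 therefore does not apply to them. We need a fast search, which we obtain by the range reduction of van Emde Boas [26], used for parallel sorting in [13].

**Lemma 10.** *Consider a search on $O(n)$ items with list names in a range of size $O(n)$, values of $O(\log n)$ bits, and distinct key values within each list. A deterministic CRCW PRAM performs it in $O(\log\log n)$ depth and $O(n\log\log n)$ work, using polynomially many uninitialized cells.*

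*Proof.* We compute the successor of every item, whether key or request, and the least key of every list. Let the values have $\ell$ bits, with $\ell$ a power of two. For $\ell=1$, two cells per list suffice.

Otherwise, let the *class* of an item be its list together with the high half of its value. Each item clears the cell addressed by its class, and then each key writes its identity there. The winner is the *leader* of the class.

Leaders, and requests in classes without a leader, stay in their list and keep only the high half of their value. Every other item moves to a new list, named by its leader and the current round, and keeps only the low half. This is one instance with the same number of items and $\ell/2$ bits, and its key values are again distinct within each list. Solve it recursively.

The non-leader keys of each class now form a sorted linked list with a known head. The leader is inserted in constant time: either it is the new head, or exactly one key finds that the leader belongs directly after it. Each request in the class compares the leader with its own value and its recursive answer. Every item now knows its successor within its class, if one exists.

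If none exists, its successor is the head of the next class of its list that contains a key. That class is identified by the recursive answer of the item's leader, or by the item's own answer if it has no leader. The least key of a list is the head of the class of its least leader.

Each of the $O(\log\ell)=O(\log\log n)$ rounds takes constant depth and $O(n)$ work. ∎

**Theorem 11.** *Given a tree in tour form with $O(\log n)$-bit weights, a deterministic CRCW PRAM computes all dendrogram parent pointers in $O(\log\log n)$ depth and $O(n\log\log n)$ work, using polynomially many uninitialized cells.*

*Proof.* Append the edge index to each weight instead of sorting. Run Section 3.2 without labels. All arrays have layouts determined by $n$, and unused search keys are marked idle, so no global compaction is needed. The steps have the following costs.

- Maps and gathers take constant depth.
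- Building tile trees, local ranks and codes requires sorts and sums on segments of length $O(\log n)$. By (F4) and (F5), these take $O(\log\log n)$ depth and $O(n\log\log n)$ work.
- The table requires $O(1)$ rounds of sums of length $O(\log\log n)$, with $n^{o(1)}$ work in total.
- Without labels, the scans of Algorithm 2 are prefix maxima. They take $O(\log\log n)$ depth and linear work by (F5).
- Searches are covered by Lemma 10.

This yields all anchors. Now make each edge $e$ a key of value $w(e)$ in the list $a(e)$. By (8), the parent of $e$ is its successor in that list, or $a(e)$ if it has none. The parent of $v_f$ is the least key of the list $f$, or $f$ if that list is empty. One more application of Lemma 10 finds all of these. ∎

## 6 Conclusion

Given an Euler tour, the ordered single-linkage dendrogram costs a constant number of sorts and scans, however skewed it is. For weights stored in machine words, this gives less work than the comparison-optimal parallel bounds. Any faster parallel sorting algorithm will carry over directly.

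The results are asymptotic. We have not minimized the number of primitives or implemented the algorithm, and [1] reports that building the tour is itself costly on GPUs. Linear work with polylogarithmic depth for all heights remains open. For $O(\log n)$-bit weights, Theorems 5 and 7 show that a randomized algorithm achieves it exactly when one exists for integer sorting.

## References

1. P. Sao, A. Prokopenko, D. Lebrun-Grandié. PANDORA: A parallel dendrogram construction algorithm for single linkage clustering on GPU. arXiv:2401.06089, 2024.
2. L. Dhulipala, X. Dong, K. N. Gowda, Y. Gu. Optimal parallel algorithms for dendrogram computation and single-linkage clustering. SPAA 2024. arXiv:2404.19019.
3. B. A. Berendsohn. Universally optimal decremental tree minima. arXiv:2602.15977, 2026.
4. E. D. Demaine, G. M. Landau, O. Weimann. On Cartesian trees and range minimum queries. *Algorithmica* 68, 2014.
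5. Y. Wang, S. Yu, Y. Gu, J. Shun. Fast parallel algorithms for Euclidean minimum spanning tree and hierarchical spatial clustering. SIGMOD 2021.
6. E. Dahlhaus. Parallel algorithms for hierarchical clustering and applications to split decomposition and parity graph recognition. *J. Algorithms* 36, 2000.
7. A. Chan, C. Gao, A. Rau-Chaplin. A coarse grained parallel algorithm for closest larger ancestors in trees with applications to single link clustering. HPCC 2005.
8. O. Berkman, B. Schieber, U. Vishkin. Optimal doubly logarithmic parallel algorithms based on finding all nearest smaller values. *J. Algorithms* 14, 1993.
9. A. L. Buchsbaum, L. Georgiadis, H. Kaplan, A. Rogers, R. E. Tarjan, J. R. Westbrook. Linear-time pointer-machine algorithms for path-evaluation problems on trees and graphs. arXiv:cs/0207061.
10. G. E. Blelloch. Scans as primitive parallel operations. *IEEE Trans. Comput.* 38, 1989.
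11. A. Bostan, G. Lecerf, É. Schost. Tellegen's principle into practice. ISSAC 2003.
12. A. Andersson, T. Hagerup, S. Nilsson, R. Raman. Sorting in linear time? *J. Comput. Syst. Sci.* 57, 1998.
13. P. C. P. Bhatt, K. Diks, T. Hagerup, V. C. Prasad, T. Radzik, S. Saxena. Improved deterministic parallel integer sorting. *Inf. Comput.* 94, 1991.
14. Y. Han, X. Shen. Parallel integer sorting is more efficient than parallel comparison sorting on exclusive write PRAMs. *SIAM J. Comput.* 31, 2002.
15. C. P. Kruskal, L. Rudolph, M. Snir. Efficient parallel algorithms for graph problems. *Algorithmica* 5, 1990.
16. S. Rajasekaran, J. H. Reif. Optimal and sublogarithmic time randomized parallel sorting algorithms. *SIAM J. Comput.* 18, 1989.
17. R. Cole. Parallel merge sort. *SIAM J. Comput.* 17, 1988.
18. R. Cole, U. Vishkin. Faster optimal parallel prefix sums and list ranking. *Inf. Comput.* 81, 1989.
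19. R. J. Anderson, G. L. Miller. Deterministic parallel list ranking. *Algorithmica* 6, 1991.
20. R. E. Tarjan, U. Vishkin. An efficient parallel biconnectivity algorithm. *SIAM J. Comput.* 14, 1985.
21. M. T. Goodrich. Communication-efficient parallel sorting. *SIAM J. Comput.* 29, 1999.
22. M. T. Goodrich, N. Sitchinava, Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. ISAAC 2011.
23. A. Balliu, R. Latypov, Y. Maus, D. Olivetti, J. Uitto. Optimal deterministic massively parallel connectivity on forests. SODA 2023.
24. C. Gupta, R. Latypov, Y. Maus, S. Pai, S. Särkkä, J. Studený, J. Suomela, J. Uitto, H. Vahidi. Fast dynamic programming in trees in the MPC model. SPAA 2023. arXiv:2305.03693.
25. P. Beame, J. Håstad. Optimal bounds for decision problems on the CRCW PRAM. *J. ACM* 36, 1989.
26. P. van Emde Boas. Preserving order in a forest in less than logarithmic time and linear space. *Inf. Process. Lett.* 6, 1977.
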